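# Attaining the multiple quantum Chernoff bound with messages of bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the identification of one among $r$ quantum states from $n$ copies which are divided among $o(n)$ laboratories, each sending one message to a common center. With unrestricted messages, the optimal error exponent is the multiple quantum Chernoff bound. We show that for every set of states, a fraction $1-\varepsilon$ of this bound is attained with $O(\log(1/\varepsilon)\log(r/\varepsilon))$ qubits per laboratory and no classical communication. This number depends neither on the sample size nor on the states or their dimension. Message sizes growing arbitrarily slowly attain the bound exactly. We also prove that for every fixed $r\ge3$ the order $\log^2(1/\varepsilon)$ is necessary in the worst case, even if classical communication is free.

## 1. Introduction

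Suppose that $n$ i.i.d. observations come from one of $r$ known probability distributions. The smallest averaged error probability then decays exponentially, at the rate given by the Chernoff bound of the closest pair (Salikhov [13]). Little of this rate is lost if the sample is divided into large parts and each part is summarized by a few bits, obtained by rounding likelihoods. For such quantizers see Tsitsiklis [14] and Pensia, Jog and Loh [12].

In the quantum problem the hypotheses form a set $\Sigma=\{\rho_1,\dots,\rho_r\}$ of density matrices on $\mathbb C^d$. The binary case was settled in [1, 10]. Nussbaum and Szkoła [11] proved that the smallest pairwise quantum Chernoff bound $\xi(\Sigma)$ is attainable if the supports intersect pairwise in $\{0\}$, and that $\xi(\Sigma)/3$ is attainable always. Audenaert and Mosonyi [2] raised the factor to $1/2$, and Li [8] removed it. More recently, Cheng and Liu [4] found a dimension-free bound on the error in terms of pairwise errors. Lee and Lami [7] determined the best universal constant in that bound.

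The optimal detectors in these papers act jointly on the whole sample. If the copies are held in different places, it matters how much quantum information has to be brought together. For pure states, $\log_2 r$ qubits per laboratory suffice (Blume-Kohout, Croke and Zwolak [3]). For general mixed states, the best method known to us is Schur–Weyl compression [3, 6]. It reduces $k$ copies to $O(d^2\log k)$ qubits, and the order $\log k$ is optimal if an unknown state is to be reconstructed [15]. A similar communication model has been studied for property testing, with one copy per laboratory [5].

In the present paper we strengthen the attainability theorem by showing that a number of qubits independent of $k$, $d$ and $\Sigma$ suffices for any fixed fraction $1-\varepsilon$ of $\xi(\Sigma)$. No assumption on the states is made. We then determine the order of this number for fixed $r\geq3$. It is $\log^2(1/\varepsilon)$, whereas $O(\log(1/\varepsilon))$ bits suffice for commuting states.

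Section 2 states the results. Section 3 constructs the encoder and bounds its loss, and Section 4 derives the attainability theorem. Section 5 treats commuting states, and Section 6 proves the lower bound on the message size.

## 2. Notation and preliminaries

"Positive" means positive semidefinite, and $\|\cdot\|$ denotes the Euclidean or operator norm. For positive $A,A'$ and $0<s<1$ put $Q_s(A,A')=\operatorname{tr}[A^sA'^{\,1-s}]$. The multiple quantum Chernoff bound is
$$
\xi(\Sigma)=\min_{i\ne j}\ \sup_{0<s<1}\bigl(-\log Q_s(\rho_i,\rho_j)\bigr).
$$
We assume $0<\xi(\Sigma)<\infty$, which excludes only coinciding states and mutually orthogonal families. A detector is a POVM $\{E_i\}_{i=1}^r$ on $(\mathbb C^d)^{\otimes n}$, with error
$$
\mathrm{Err}_n=\frac1r\sum_{i=1}^r\operatorname{tr}[\rho_i^{\otimes n}(\mathbf 1-E_i)].
$$
Throughout, $s_{ij}\in(0,1)$ are numbers with $s_{ij}+s_{ji}=1$. We use the following known results.

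**Theorem 1.** (i) ([11], Theorem 1.) *Every sequence of detectors satisfies $\limsup_n-\frac1n\log\mathrm{Err}_n\le\xi(\Sigma)$.*

(ii) ([4], Theorem 3.1; [7], Theorem 4.) *For positive matrices $A_1,\dots,A_r$ and any $s_{ij}$ there is a POVM with*
$$
\sum_i\operatorname{tr}[A_i(\mathbf 1-E_i)]\le4\sum_{i<j}Q_{s_{ij}}(A_i,A_j).
$$

Let $n=k_1+\dots+k_m$, where laboratory $t$ holds $k_t$ copies. In a *$q$-qubit distributed detector*, each laboratory applies a quantum channel with output dimension at most $2^q$, and a center measures the $m$ outputs jointly. There is no other communication, and no shared randomness or entanglement.

Our main results are the next two theorems.

**Theorem 2.** *Let $h\ge3$ be an integer and put*
$$
L=2^h,\qquad B=3r^4L^3,\qquad q=\lceil(h+1)\log_2B\rceil .
$$
*For every set $\Sigma$ of $r$ states on $\mathbb C^d$ and every division of the sample, there is a $q$-qubit distributed detector with*
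$$
\mathrm{Err}_n\le6r\Bigl[(4B)^6B^{2h+2}\Bigl(\frac nm+1\Bigr)^{d^2}\Bigr]^m e^{-(1-6/L)\,n\,\xi(\Sigma)}. \tag{2.1}
$$
*In particular, if $m=o(n)$, then*
$$
\liminf_{n\to\infty}-\frac1n\log\mathrm{Err}_n\ge\Bigl(1-\frac6L\Bigr)\xi(\Sigma).
$$
*If $m=o(n)$ and $q_n\to\infty$, there are $q_n$-qubit distributed detectors with $-\frac1n\log\mathrm{Err}_n\to\xi(\Sigma)$.*

The converse holds for a larger class of detectors.

**Theorem 3.** *For every integer $G\ge2$ there is a set $\Sigma$ of three states with the following property. Let two laboratories hold $k$ copies each. The first sends $q<10G(G-1)$ qubits and a classical message of arbitrary length to the second, which then performs any measurement. Every sequence of such detectors satisfies*
$$
\limsup_{k\to\infty}-\frac1{2k}\log\mathrm{Err}_{2k}\le(1-2^{-20G-6})\,\xi(\Sigma).
$$

Let $q^*(r,\varepsilon)$ be the least $q$ for which $q$-qubit distributed detectors attain the exponent $(1-\varepsilon)\xi(\Sigma)$ for all $d$, all sets of $r$ states and all divisions with $m=o(n)$.

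**Corollary.** *For fixed $r\ge3$, as $\varepsilon\to0$,*
$$
\Bigl(\frac1{40}-o(1)\Bigr)\log_2^2\frac1\varepsilon\ \le\ q^*(r,\varepsilon)\ \le\ (3+o(1))\log_2^2\frac1\varepsilon .
$$

The following points place these results in context.

1. *The role of the known theorem.* Theorem 1(ii) is applied at the center, so we do not give a new proof of Li's theorem. The new ingredient is a channel of fixed output dimension which preserves the Chernoff bound of the ensemble up to a factor $1-\varepsilon$ and a logarithmic term; see (4.1).

2. *Origin of the method.* Algorithm 1 is a coarse version of the eigenvalue-ordered Gram–Schmidt procedure of [11], which also underlies [8]. Algorithm 2 takes from Section 6 of [11] the idea of a small perturbation in an enlarged space. The tree of perturbations and its weights appear to be new. The example in Section 6 was suggested by the obstruction to composite testing found by Mosonyi, Szilágyi and Weiner [9].

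3. *The number of hypotheses.* At fixed $\varepsilon$, Theorem 2 uses $O(\log r)$ qubits. This order is necessary in our model, since two messages of $q$ qubits allow a success probability of at most $4^q/r$.

4. *Scope.* The operations inside a laboratory are unrestricted. The triple in Theorem 3, including its dimension, depends on $G$. The corollary therefore concerns the worst case over $\Sigma$, and a particular ensemble may need fewer qubits.

## 3. The encoding algorithm

Let $h,L,B$ be as in Theorem 2. In this section $A_1,\dots,A_r$ are positive matrices on $\mathbb C^N$, and $\omega\ge4B$ is a number such that
$$
\|A_i\|\le\omega^L,\qquad Q_{s_{ij}}(A_i,A_j)\le1\quad(i\ne j). \tag{3.1}
$$
We first divide $\mathbb C^N$ into a bounded number of orthogonal cells. Let $\mathcal L_{i,a}$ be the spectral subspace of $A_i$ for the interval $(\omega^a,\omega^{a+1}]$.

**Algorithm 1** (Cells).

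*Initialize.* Set $\mathcal F=\{0\}$.

*For $a=L-1$ down to $1$, and for $i=1$ to $r$:*

(i) Let $\mathcal Z_{i,a}$ be the orthogonal complement of $\mathcal F$ in $\mathcal F+\mathcal L_{i,a}$.

(ii) Replace $\mathcal F$ by $\mathcal F+\mathcal L_{i,a}$.

*Finish.* Set $\mathcal Z_0=\mathcal F^\perp$.

There are at most $rL$ cells. Their projections $\Pi_z$ sum to $\mathbf 1$.

**Lemma 1.** *For every cell $z$ and all $i\ne j$,*
$$
\|\Pi_zA_i^{s_{ij}}\Pi_z\|\;\|\Pi_zA_j^{s_{ji}}\Pi_z\|\le6r\omega^2 .
$$

*Proof.* The cell $\mathcal Z_0$ lies in the spectral subspace $\{A_i\le\omega\}$ for every $i$, so there the product is at most $\omega$.

For a unit vector $p$ in $\{A_i>\omega^a\}$ we have $|p\rangle\langle p|\le\omega^{-as_{ij}}A_i^{s_{ij}}$. Hence (3.1) gives
$$
\langle p|A_j^{s_{ji}}|p\rangle\le\omega^{-as_{ij}}\qquad(j\ne i). \tag{3.2}
$$
It follows that unit vectors in $\{A_i>\omega^a\}$ and $\{A_j>\omega^a\}$ have an inner product of modulus at most $\gamma=\omega^{-a/2}$. For $a\geq1$ we have $\gamma\le1/(2r)$.

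Let $y\in\mathcal Z_{i,a}$ be a unit vector. Write $y=p-f$, where $p\in\mathcal L_{i,a}$ and $f$ is the projection of $p$ onto the current space $\mathcal F$. We may write $f=\sum_jf_j$ with $f_j\in\{A_j>\omega^a\}$ and $f_i\perp p$. Then
$$
\|f\|^2\ge\tfrac12\sum_j\|f_j\|^2,\qquad
\|f\|^2=\langle f|p\rangle\le\gamma\|p\|\sum_j\|f_j\|.
$$
Thus $\|f\|\le\sqrt{2r}\,\gamma\|p\|$. Since $\|p\|^2=1+\|f\|^2$, we also get $\|p\|^2\le4/3$.

By the order of the steps, $y$ lies in $\{A_j\le\omega^{a+1}\}$ for every $j$. Apply the projection onto this subspace to $p-f$, and use (3.2). For $j\ne i$ this yields
$$
\|A_j^{s_{ji}/2}y\|\le\omega^{-as_{ij}/2}\|p\|+\omega^{(a+1)s_{ji}/2}\|f\|,
$$
and consequently
$$
\langle y|A_j^{s_{ji}}|y\rangle\le6r\,\omega^{1-as_{ij}}. \tag{3.3}
$$
Together with $\langle y|A_i^{s_{ij}}|y\rangle\le\omega^{(a+1)s_{ij}}$, this proves the claim on $\mathcal Z_{i,a}$ for the pairs containing $i$.

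On $\{A_j\le\omega^{a+1}\}$ we have $A_j\le\omega^{(a+1)s_{ij}}A_j^{s_{ji}}$. So (3.3) gives $\langle y|A_j|y\rangle\le6r\omega^2$ for all $j\ne i$. By Jensen's inequality $\langle y|A_j^s|y\rangle\le(6r\omega^2)^s$ for $0<s<1$, which covers the remaining pairs. ∎

Lemma 1 controls the matrices $\Pi_zA^s\Pi_z$. Measuring the cell would instead produce $(\operatorname{tr}[\Pi_zA])^s$, which can be much larger. The encoder therefore also keeps, with a small amplitude, the components of each cell in the spectral subspaces of the $A_i$. It then treats these components in the same way, with rapidly decreasing amplitudes.

**Algorithm 2** (The encoder).

(i) For $i\ne j$ and $-L<b\le L$, let $P^{ij}_b$ be the spectral projection of $A_i^{s_{ij}}$ for $(\omega^{b-1},\omega^b]$. Let $P^{ij}_{-L}$ be the one for $[0,\omega^{-L}]$. Put $\gamma^{ij}_{bz}=\|P^{ij}_b\Pi_z\|$.

(ii) Call $\beta=(i,j,b,z,z')$ a *letter*, and set
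$$
X_\beta=\Pi_{z'}P^{ij}_b\Pi_z\big/\gamma^{ij}_{bz},
$$
with $X_\beta=0$ if the denominator vanishes.

(iii) Call $\alpha=(z_0;\beta_1,\dots,\beta_l)$ a *word* of length $|\alpha|=l$, for $0\le l\le h$. Set
$$
X_\alpha=X_{\beta_l}\cdots X_{\beta_1}\Pi_{z_0},\qquad \mu_l=\omega^{1-2^l}.
$$

(iv) With $\Psi(Y)=\sum_\beta X_\beta YX_\beta^*$ and $\Theta=\sum_{l=1}^h\mu_l\Psi^l$, solve $Y+\Theta(Y)=\mathbf 1$.

(v) Put $W_\alpha=\mu_{|\alpha|}^{1/2}X_\alpha Y^{1/2}$. On a space with orthonormal basis $\{|\alpha\rangle\}$, define
$$
\Lambda(A)=\sum_{\alpha,\alpha'}\operatorname{tr}[W_\alpha^*AW_{\alpha'}]\,|\alpha\rangle\langle\alpha'| .
$$

There are at most $B$ letters, so the number $D$ of words satisfies $D\le2rLB^h\le B^{h+1}$. Every $X_\alpha$ is a contraction whose range lies in one cell.

We check that $\Lambda$ is a channel. Since $\|\Psi\|\le B$ and $\mu_l\le\omega^{-l}$, we have $\|\Theta\|\le1/3$. The Neumann series gives a self-adjoint solution in step (iv) with $\|Y-\mathbf 1\|\le1/2$. Thus $Y$ is positive. The identity $Y=\mathbf 1-\Theta(Y)$ shows that $Y\le\mathbf 1$ and that $Y$ commutes with every $\Pi_z$. Hence
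$$
\sum_\alpha W_\alpha W_\alpha^*=Y+\Theta(Y)=\mathbf 1 .
$$
So $\sum_\alpha|\alpha\rangle\otimes W_\alpha^*$ is an isometry, and $\Lambda$ is this isometry followed by the partial trace over $\mathbb C^N$.

The following consequence of operator monotonicity is used here and in Section 6.

**Lemma 2.** *Let $0\le H\le T^*T$ and $0<s<1$. If $T^*e$ lies in the range of $H$, then*
$$
\langle e|(TT^*)^s|e\rangle\le\langle T^*e|H^{s-1}|T^*e\rangle,
$$
*where the power of $H$ is taken on its range.*

*Proof.* For $\eta>0$, operator monotonicity gives $T(T^*T+\eta)^{s-1}T^*\le T(H+\eta)^{s-1}T^*$. The left side equals $TT^*(TT^*+\eta)^{s-1}$. Let $\eta\to0$. ∎

**Lemma 3.** *Under (3.1), the channel of Algorithm 2 satisfies*
$$
Q_{s_{ij}}\bigl(\Lambda(A_i),\Lambda(A_j)\bigr)\le D^2N\omega^6\qquad(i\ne j).
$$

*Proof.* For positive matrices $M,M'$, the inequality $|M_{\alpha\alpha'}|^2\le M_{\alpha\alpha}M_{\alpha'\alpha'}$ implies
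$$
\operatorname{tr}[MM']\le\Bigl(\sum_\alpha\sqrt{M_{\alpha\alpha}M'_{\alpha\alpha}}\Bigr)^2 .
$$
It therefore suffices to prove, for every word $\alpha$, that
$$
\langle\alpha|\Lambda(A_i)^{s_{ij}}|\alpha\rangle\,\langle\alpha|\Lambda(A_j)^{s_{ji}}|\alpha\rangle\le N\omega^6. \tag{3.4}
$$

*Words of length $h$.* Here $\langle\alpha|\Lambda(A_i)|\alpha\rangle\le\mu_h\omega^LN=\omega N$ for all $i$. Jensen's inequality gives (3.4).

*Words of length $l<h$.* Let $z$ be a cell containing the range of $X_\alpha$. Abbreviate $s=s_{ij}$, $P_b=P^{ij}_b$ and $\gamma_b=\gamma^{ij}_{bz}$. Put
$$
\lambda_b=\omega^{b/s},\qquad \tilde A=\sum_b\lambda_bP_b\ge A_i .
$$
Regard the $N\times N$ matrices as vectors with the Hilbert–Schmidt inner product, and define $T$ by $T^*|\alpha'\rangle=\tilde A^{1/2}W_{\alpha'}$. Then $TT^*=\Lambda(\tilde A)\ge\Lambda(A_i)$.

The vectors
$$
x_b=\gamma_b^{-1}P_bX_\alpha Y^{1/2}\qquad(x_b=0\text{ if }\gamma_b=0)
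$$
are mutually orthogonal, and their squared Hilbert–Schmidt norms are at most $N$. Moreover,
$$
T^*|\alpha\rangle=\mu_l^{1/2}\sum_b\lambda_b^{1/2}\gamma_b\,x_b .
$$
Append the letter $(i,j,b,z,z')$ to $\alpha$, and sum the resulting vectors $T^*|\alpha'\rangle$ over the at most $rL$ values of $z'$. The sum is $(\mu_{l+1}\lambda_b)^{1/2}x_b$. Since $T^*T=\sum_{\alpha'}T^*|\alpha'\rangle\langle\alpha'|T$, the Cauchy–Schwarz inequality gives
$$
T^*T\ge H:=\frac{\mu_{l+1}}{rL}\sum_b\lambda_b|x_b\rangle\langle x_b| .
$$
The nonzero $x_b$ are eigenvectors of $H$. Operator monotonicity of the $s$th power and Lemma 2 now yield
$$
\langle\alpha|\Lambda(A_i)^s|\alpha\rangle\le\mu_l\Bigl(\frac{rL}{\mu_{l+1}}\Bigr)^{1-s}N^s\sum_b\omega^b\gamma_b^2 . \tag{3.5}
$$

For $b>-L$ we have $\omega^bP_b\le\omega A_i^s$. So the last sum is at most
$$
2L\omega\|\Pi_zA_i^s\Pi_z\|+\omega^{-L}.
$$
By Lemma 1 and (3.1), the product of this expression and its counterpart for $(j,i)$ is at most
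$$
24rL^2\omega^4+4L\omega+1\le30rL^2\omega^4 .
$$
Finally, multiply (3.5) by its counterpart for $(j,i)$. The weights were chosen so that $\mu_l^2/\mu_{l+1}=\omega$. Hence the left side of (3.4) is at most $30r^2L^3N\omega^5\le N\omega^6$. ∎

## 4. A near optimal rate with messages of fixed size

To apply Lemma 3 we need $N$ to grow only polynomially in the number of copies. This is provided by Schur–Weyl duality [6]. There is a decomposition, independent of $\rho$, in which
$$
\rho^{\otimes k}=\bigoplus_\lambda\pi_\lambda(\rho)\otimes\mathbf 1_{m_\lambda}.
$$
Measuring $\lambda$ and discarding the second factor is a channel which maps $\rho^{\otimes k}$ to $\bar\rho=\bigoplus_\lambda m_\lambda\pi_\lambda(\rho)$. Its output dimension satisfies $N\le(k+1)^{d^2}$, and
$$
Q_s(\bar\rho_i,\bar\rho_j)=Q_s(\rho_i,\rho_j)^k .
$$

*Proof of Theorem 2.* Choose $0<\zeta<\xi(\Sigma)$ with $\zeta\ge\xi(\Sigma)-1/n$. Choose $s_{ij}$ with $Q_{s_{ij}}(\rho_i,\rho_j)\le e^{-\zeta}$ for all pairs.

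For a laboratory with $k$ copies, condition (3.1) holds with
$$
A_i=e^{k\zeta}\bar\rho_i,\qquad \omega=4Be^{k\zeta/L}.
$$
The laboratory applies the Schur–Weyl channel and then $\Lambda$. The output dimension is at most $B^{h+1}\le2^q$. By Lemma 3 and homogeneity,
$$
Q_{s_{ij}}\bigl(\Lambda(\bar\rho_i),\Lambda(\bar\rho_j)\bigr)\le(4B)^6B^{2h+2}(k+1)^{d^2}e^{-(1-6/L)k\zeta}. \tag{4.1}
$$

Under each hypothesis the $m$ messages are in a product state, and $Q_s$ is multiplicative under tensor products. The center uses the POVM of Theorem 1(ii) for these states, each weighted by $1/r$. Its error is at most $2(r-1)$ times the product of the right sides of (4.1). Since $\prod_t(k_t+1)\le(n/m+1)^m$ and $e^{n(\xi(\Sigma)-\zeta)}\le e$, we obtain (2.1).

If $m=o(n)$, the logarithm of the prefactor in (2.1) is $o(n)$. This proves the second assertion. For the last one, let $h=h_n\to\infty$ so slowly that the message has at most $q_n$ qubits and $mh_n^2=o(n)$. Then (2.1) gives the lower limit $\xi(\Sigma)$, and Theorem 1(i) gives the upper limit. ∎

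## 5. Commuting states

If the $\rho_i$ commute, so do the $A_i$, and every cell is invariant under each of them. Then $\|\Pi_zA_i^s\Pi_z\|=\|\Pi_zA_i\Pi_z\|^s$, and Lemma 1 gives
$$
\sum_z(\operatorname{tr}[\Pi_zA_i])^{s_{ij}}(\operatorname{tr}[\Pi_zA_j])^{s_{ji}}\le6rN\omega^2 .
$$
A laboratory may therefore just measure and report its cell. By the argument of Section 4, $\lceil\log_2(rL)\rceil$ classical bits per laboratory attain $(1-2/L)\xi(\Sigma)$. This is the familiar quantization of the largest likelihood.

For noncommuting states, Algorithm 2 repeats such a choice $h$ times, which accounts for the second logarithmic factor. We show next that this factor cannot be avoided.

## 6. A lower bound for three states

Fix $G\ge2$ and put
$$
J=2^{10G},\qquad \delta=128^{-G}/J,\qquad \ell_g=8^g,\qquad R=2\ell_G .
$$
A parameter $\theta\in(0,1)$ will be chosen sufficiently small, depending only on $G$. The letter $C$ denotes constants which depend on $G$ but not on $\theta$ or $k$.

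Let $V$ have an orthonormal basis $|w\rangle$ indexed by the strings $w$ of length $|w|\le G$ over $\{1,\dots,J\}$. The empty string is denoted by $o$. A string of length $g\ge1$ with last symbol $b$ has the *level*
$$
a_w=\ell_g(1+b/J).
$$
Put $a_o=0$, $t_0=0$ and $t_g=\ell_g/2$ for $g\geq1$. Define $\psi_o=|o\rangle$ and, for a string $w$ followed by a symbol $c$,
$$
\psi_{wc}=|wc\rangle+\theta^{\,t_{|w|+1}-a_w}|w\rangle .
$$
For $|w|=g$, the exponent here lies in $[\ell_{g+1}/4,\ell_{g+1}/2]$. Let
$$
\sigma_0=\sum_w\theta^{8a_w}|w\rangle\langle w|,\qquad
\sigma_1=\sum_w\theta^{-8t_{|w|}/3}|\psi_w\rangle\langle\psi_w|,\qquad
\sigma_2=\sum_w\theta^{-8a_w}|w\rangle\langle w| .
$$

Adjoin to $V$ two further orthonormal vectors $f_1,f_2$. With $\nu=\theta^{8R}$, $s_1=1/4$ and $s_2=1/2$, set
$$
A_0=\sigma_0+\sum_{j=1}^2\nu^{1/s_j}|f_j\rangle\langle f_j|,\qquad
A_j=\nu^{1/(1-s_j)}\sigma_j+|f_j\rangle\langle f_j|\quad(j=1,2).
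$$
Then $1\le\operatorname{tr}A_i\le C$. The hypotheses are $\rho_i=A_i/\operatorname{tr}A_i$ for $i=0,1,2$.

**Lemma 4.** *For small $\theta$, these states satisfy $\xi(\Sigma)\ge(8R-\delta/4)\log(1/\theta)$.*

*Proof.* Write $\sigma_1=\Gamma\Delta\Gamma^*$, where $\Gamma$ has columns $\psi_w$ and $\Delta\ge\mathbf 1$ is diagonal. Since $\Gamma\to\mathbf 1$ as $\theta\to0$, we may assume $\Gamma^*\Gamma\ge\frac12\mathbf 1$.

Lemma 2, with $T=\Gamma\Delta^{1/2}$ and $H=\Delta/2$, gives $\sigma_1^{3/4}\le2\Gamma\Delta^{3/4}\Gamma^*$. Because $a_w\ge t_{|w|}$,
$$
Q_{1/4}(\sigma_0,\sigma_1)\le2\sum_w\theta^{-2t_{|w|}}\langle\psi_w|\sigma_0^{1/4}|\psi_w\rangle\le4\dim V .
$$
Also $Q_{1/2}(\sigma_0,\sigma_2)=\dim V$. Hence $Q_{s_j}(A_0,A_j)\le C\nu$ for $j=1,2$. For the third pair,
$$
Q_{1/2}(A_1,A_2)=\nu^{5/3}Q_{1/2}(\sigma_1,\sigma_2)\le C\nu^{5/3}\theta^{-16R/3}=C\nu .
$$
Normalization only decreases these quantities. Thus $\xi(\Sigma)\ge8R\log(1/\theta)-\log C$, and the claim follows for small $\theta$. ∎

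We write $x\lesssim y$ if $x\le C^ky$ for all sufficiently large $k$, where the threshold for $k$ may depend on $\theta$. On $V^{\otimes k}$ define the norms
$$
\|u\|_i=\|(\sigma_i^{\otimes k})^{-1/2}u\| .
$$
The *level* $a(\mathbf w)$ of a basis tensor $\mathbf w=|w_1\rangle\otimes\dots\otimes|w_k\rangle$ is the average of the $a_{w_i}$.

**Lemma 5.** *Suppose that a detector as in Theorem 3 has $\mathrm{Err}_{2k}\le\nu^{2k}\theta^{-\delta k}$. Then there is a linear map $K:V^{\otimes k}\to\mathbb C^{2^q}$ with $\|K|o\rangle^{\otimes k}\|=1$ and $\|K\|\lesssim1$ which has the following two properties. For all basis tensors,*
$$
|\langle K\mathbf w|K\mathbf w'\rangle|\lesssim\theta^{(2|a(\mathbf w)-a(\mathbf w')|-\delta)k}. \tag{6.1}
$$
*For all $u,v\in V^{\otimes k}$ and $0\le y\le2R$,*
$$
|\langle Ku|Kv\rangle|\lesssim\theta^{-\delta k}\bigl(\theta^{4yk}\|u\|_0\|Kv\|+\theta^{-4yk/3}\|u\|\,\|v\|_1\bigr). \tag{6.2}
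$$

*Proof.* By refining the classical message $x$, we may assume that each $x$ corresponds to one Kraus operator. Let $K_x$ be its restriction to $V^{\otimes k}$, and let $E_0^x$ be the POVM element with which the second laboratory decides for $\rho_0$.

For $j\in\{1,2\}$ and $0\le p\le k$, put $\phi=f_j^{\otimes p}\otimes|o\rangle^{\otimes(k-p)}$. Then $T_x=\langle\phi|E_0^x|\phi\rangle$ is an operator on the message space with $0\le T_x\le\mathbf 1$. We have
$$
A_0^{\otimes2k}\ge\nu^{p/s_j}\,\sigma_0^{\otimes k}\otimes|\phi\rangle\langle\phi|,\qquad
A_j^{\otimes2k}\ge\nu^{(2k-p)/(1-s_j)}\,\sigma_j^{\otimes k}\otimes|\phi\rangle\langle\phi| .
$$
Put $y=R(2-p/(s_jk))$ and $\kappa_j=s_j/(1-s_j)$. The assumed error bound implies
$$
\begin{aligned}
\sum_x\operatorname{tr}[K_x\sigma_0^{\otimes k}K_x^*(\mathbf 1-T_x)]&\lesssim\theta^{(8y-\delta)k},\\
\sum_x\operatorname{tr}[K_x\sigma_j^{\otimes k}K_x^*T_x]&\lesssim\theta^{(-8\kappa_jy-\delta)k}.
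\end{aligned}
$$
In addition, $\sum_x\operatorname{tr}[K_x^*K_x]\lesssim1$.

Divide each of these $O(k)$ inequalities by its right side and add them. The numbers $\pi_x=\|K_x|o\rangle^{\otimes k}\|^2$ sum to one. Hence there is an $x$ with $\pi_x>0$ for which $K=\pi_x^{-1/2}K_x$ satisfies all the inequalities, with the sums over $x$ removed. In particular $\|K\|\lesssim1$.

Now $|u\rangle\langle u|\le\|u\|_i^2\sigma_i^{\otimes k}$, and
$$
|\langle Ku|Kv\rangle|\le\|(\mathbf 1-T_x)Ku\|\,\|Kv\|+\|Ku\|\,\|T_xKv\| .
$$
Therefore
$$
|\langle Ku|Kv\rangle|\lesssim\theta^{-\delta k}\bigl(\theta^{4yk}\|u\|_0\|Kv\|+\theta^{-4\kappa_jyk}\|u\|\,\|v\|_j\bigr).
$$
The available values of $y$ cover $[0,2R]$ with mesh $O(1/k)$. Rounding costs a factor independent of $k$, so the inequality holds for all $y\in[0,2R]$.

The case $j=1$ is (6.2). For (6.1), assume $a(\mathbf w)\le a(\mathbf w')$ and take $j=2$, with $y$ the mean of the two levels. The claim follows from $\|\mathbf w\|_0=\theta^{-4a(\mathbf w)k}$ and $\|\mathbf w'\|_2=\theta^{4a(\mathbf w')k}$. ∎

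By (6.1), the images of tensors with different levels are almost orthogonal. By (6.2), $K$ cannot be small on a vector $v$ whose image retains a certain small overlap with that of $u$. Used together, the two properties multiply the rank of $K$ by $J$ at each depth of the tree.

**Lemma 6.** *If $\theta$ is sufficiently small and $k$ sufficiently large, the map in Lemma 5 has rank at least $J^{G-1}$.*

*Proof.* Put $\delta_g=128^g\delta$. For $1\le g\le G$ and $1\le b\le J$ we construct a subspace $\mathcal U_{g,b}\subset V^{\otimes k}$ of dimension $J^{g-1}$ with two properties:

(a) It lies in the span of the basis tensors in which all but at most $\delta_gk$ entries are strings of length $g$ ending in $b$, the other entries being shorter.

(b) $\|Ku\|\gtrsim\theta^{\delta_g\ell_gk}\|u\|$ for all $u\in\mathcal U_{g,b}$.

Property (b) at $g=G$ proves the lemma. The induction starts at $g=0$, where there is a single subspace, spanned by $|o\rangle^{\otimes k}$.

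Whenever we neglect one term against another below, their exponents of $\theta$ differ by at least $\delta k$. Only finitely many constants $C$ occur, so one small $\theta$ justifies all these steps.

Suppose that the subspaces at depth $g<G$ are given. Fix a symbol $c$, and abbreviate
$$
\eta=\delta_g,\qquad \ell=\ell_{g+1},\qquad t=\ell/2 .
$$
Then $\delta\le\eta\le1/(128J)$. Let $a_b\le\ell/4$ be the level of the strings of length $g$ ending in $b$; for $g=0$ the only value is $0$. Put $\tau_b=t-a_b\ge\ell/4$, and let $a'>\ell$ be the level of the strings of length $g+1$ ending in $c$. A basis tensor as in (a) has its level in $[a_b-\eta\ell/4,\,a_b]$.

*Extending the strings.* For such a tensor $\mathbf w$, let $I$ be the set of positions holding strings of length $g$. For $S\subset I$, obtain $\mathbf w[S]$ from $\mathbf w$ by putting $|w_ic\rangle$ at the positions in $S$ and $\psi_{w_ic}$ at those in $I\setminus S$. Define the truncated inclusion–exclusion sum
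$$
F_b\mathbf w=\theta^{\tau_b(k-|I|)}\sum_{S\subset I,\ |S|\le4\eta k}(-1)^{|S|}\,\mathbf w[S],
$$
and extend $F_b$ linearly.

Each summand has at least $(1-5\eta)k$ factors $\psi_{w_ic}$, each of norm $\theta^{4t/3}$ with respect to $\sigma_1^{-1}$. The other factors have norm at most $\sqrt2$, since $\sigma_1\ge\frac12\mathbf 1$. Hence
$$
\|F_b\mathbf w\|_1\lesssim\theta^{(4t/3-5\eta\ell)k}. \tag{6.3}
$$
Let $\mathbf w^S$ be the basis tensor obtained by appending $c$ at the positions in $S$. Substituting $\psi_{w_ic}=|w_ic\rangle+\theta^{\tau_b}|w_i\rangle$ gives
$$
F_b\mathbf w=\sum_{S\subset I}n_S\,\theta^{\tau_b(k-|S|)}\,\mathbf w^S,\qquad
n_S=\sum_{S'\subset S,\ |S'|\le4\eta k}(-1)^{|S'|}. \tag{6.4}
$$
Here $|n_S|\le2^k$, $n_\emptyset=1$, and $n_S=0$ for $0<|S|\le4\eta k$.

Take any $u_b\in\mathcal U_{g,b}$ with $\max_b\|u_b\|=1$, and put $v=\sum_bF_bu_b$. Let the maximum be attained at $b^*$, and write $u=u_{b^*}$, $a=a_{b^*}$ and $\tau=t-a$.

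*Bounding the overlap.* Expand $\langle Ku|Kv\rangle$ using (6.4). By (b), the terms with $b=b^*$ and $S=\emptyset$ add up to
$$
\theta^{\tau k}\|Ku\|^2\gtrsim\theta^{(\tau+\eta\ell/4)k}.
$$
For any other term put $x=|S|/k$ and $z=a_b-a+x(a'-a_b)$. The levels of the two basis tensors involved differ by at least $|z|-\eta\ell/4$. We also have the identity
$$
\tau_b(1-x)=\tau+x(a'-t)-z .
$$
By (6.1), the modulus of the term is therefore $\lesssim\theta^{ek}$, where
$$
e=\tau_b(1-x)+2|z|-\eta\ell/2-\delta\ \ge\ \tau+x\ell/2+|z|-\eta\ell .
$$
If $n_S\ne0$, then either $x>4\eta$, or $x=0$ and $b\ne b^*$. In the latter case $|z|\ge\ell/(8J)\ge2\eta\ell$. In both cases $e\ge\tau+\eta\ell$. There are at most $C^k$ terms, so their sum is negligible, and
$$
|\langle Ku|Kv\rangle|\gtrsim\theta^{(\tau+\eta\ell/4)k}. \tag{6.5}
$$

*Bounding $\|Kv\|$.* Apply (6.2) with
$$
y=(t+3a)/4-6\eta\ell\in[0,2R].
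$$
By (a), $\|u\|_0\le\theta^{-4ak}$, and (6.3) bounds $\|v\|_1$. The result is
$$
|\langle Ku|Kv\rangle|\lesssim\theta^{(\tau-24\eta\ell-\delta)k}\|Kv\|+\theta^{(\tau+3\eta\ell-\delta)k}.
$$
The second summand is negligible against (6.5). Consequently $\|Kv\|\gtrsim\theta^{25\eta\ell k}$.

*Completing the induction.* Obtain $v'$ from $v$ by deleting the terms of (6.4) with $|S|<(1-128\eta)k$. Since $\tau_b\ge\ell/4$ and $\|K\|\lesssim1$,
$$
\|K(v-v')\|\lesssim\theta^{32\eta\ell k}.
$$
Thus $\|Kv'\|\gtrsim\theta^{25\eta\ell k}$, while $\|v'\|\lesssim1$.

The linear map $(u_b)_b\mapsto v'$ on the external direct sum of the $\mathcal U_{g,b}$ is therefore injective. Its range has dimension $J^g$ and satisfies (a) and (b) with $\delta_{g+1}=128\eta$. We take this range as $\mathcal U_{g+1,c}$. ∎

*Proof of Theorem 3.* The assumption on $q$ means that $2^q<J^{G-1}$. By Lemmas 5 and 6, every detector in question has $\mathrm{Err}_{2k}>\nu^{2k}\theta^{-\delta k}$ for all large $k$. Its error exponent is thus at most $(8R-\delta/2)\log(1/\theta)$. By Lemma 4, the ratio of this number to $\xi(\Sigma)$ is at most
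$$
\frac{8R-\delta/2}{8R-\delta/4}\le1-\frac{\delta}{32R}=1-2^{-20G-6}. \qquad ∎
$$

*Proof of the Corollary.* For the upper bound, take $h=\lceil\log_2(6/\varepsilon)\rceil$ in Theorem 2. Then $q=3h^2+O(h\log r)$.

For the lower bound, take the largest $G$ with $2^{-20G-6}>\varepsilon$. A distributed detector with two laboratories is a special case of those in Theorem 3. Hence $q^*(3,\varepsilon)\ge10G(G-1)$, where $G=\frac1{20}\log_2(1/\varepsilon)-O(1)$.

For $r>3$, adjoin $r-3$ states which are orthogonal to each other and to the triple. This leaves $\xi(\Sigma)$ unchanged, and the error of any detector is at least $3/r$ times that of a detector for the triple with the same messages. ∎
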